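# Learning from the Undecided

Claude

*Autonomous unpublished manuscript*

**Abstract**

Players who face the same bandit problem and sample one another's actions all settle on the best arm if their priors are heterogeneous enough (Camargo, 2014). We ask whose priors determine how long this takes, and what it costs, when the arms are hard to tell apart. We study a safe arm and a risky arm whose means differ by a small amount $\Delta$. An isolated player needs order $\Delta^{-2}$ periods to rank them. Society stays almost still and then tips within a bounded number of periods, at a date set by the mass of nearly indifferent players. We characterize this date, uniformly over equilibria and discount factors. If priors have a positive density at indifference, the date is of order $\Delta^{-1}$, and undiscounted lifetime regret is bounded independently of both $\Delta$ and patience. If priors are polarized, it is of order $\Delta^{-2}/\log(1/\Delta)$, and we find the exact constant.

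JEL Classification: C73, D82, D83.

Key words: Bandit Problems, Social Learning, Heterogeneous Priors, Regret.

## 1 Introduction

Someone who experiments alone may give up on the best alternative forever (Rothschild, 1974). Camargo (2014) shows that a large society avoids this outcome when its members observe randomly sampled choices of others. His sufficient condition, (H), asks that each state have a group of believers who already favor the action that is best in that state. Since the optimists keep a good alternative in use, one might expect the most convinced among them to drive its adoption. In this paper, we ask which players society actually learns from when evidence is weak. The answer is that it learns from those who are close to changing their minds.

We use the bandit of Camargo's Example 2, with a variable gap. A safe arm succeeds with probability $1/2$. A risky arm succeeds with probability $1/2+\Delta$ or $1/2-\Delta$, depending on the state. There is a continuum of forward-looking players, and each one observes his own outcomes and $N$ random actions per period. The *tipping date* is the first period in which the share of players on the risky arm differs across states by at least one half.

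Our first main result determines the tipping date up to constant factors. Society tips when the mass of players whose priors are within reach of $t$ private outcomes matches the sampling error $1/\sqrt{Nt}$. The transition itself takes a number of periods that does not depend on $\Delta$. Our second main result is that a positive density of priors at indifference keeps lifetime regret bounded, however small the gap and however patient the players.

We also solve two extreme populations. The table collects the answers as $\Delta\to0$. Here $x$ is a player's prior log-odds that the risky arm is good, and $x_+$ is that of the mildest optimist.

| Distribution of priors | Tipping date |
|---|---|
| Density of order $\lvert x\rvert^{\alpha-1}$ near zero | order $(N\Delta^{2\alpha})^{-1/(1+\alpha)}$ |
| Positive density at zero ($\alpha=1$) | order $1/(\Delta\sqrt N)$ |
| Optimists and pessimists, nobody near zero | $(1+o(1))\,x_+^2/[32\Delta^2\log(1/\Delta)]$ |
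| A common optimistic prior | order $1/\Delta$ |

Each line holds in every equilibrium, uniformly in the discount factor. The last two lines show that (H) can be expensive. Adding any fixed share of pessimists to a unanimous society makes (H) true and nearly squares the time to learn.

The main difficulty is that incentives to experiment depend on how soon society will reveal the state, which depends in turn on those incentives. We show that any flow of social information limits experimentation as if it shortened the player's horizon. We then show that a long horizon cannot sustain itself in equilibrium.

The closest paper is Camargo (2014). Its Section 8 observes that extreme priors can postpone conformity, and leaves open the speed of convergence and its dependence on $N$. Our results answer both questions for the bandit we study when the gap is small. The feedback behind our tipping, in which better informed agents take more informative actions, appears in Amador and Weill (2012). Their model, which follows Vives (1993), is Gaussian and has no experimentation. That small amounts of information matter mainly to nearly indifferent agents is familiar from decision theory; see De Lara and Gossner (2020). In sequential learning, by contrast, the extreme private beliefs govern both success and speed; see Smith and Sørensen (2000), Hann-Caruthers et al. (2018), and Rosenberg and Vieille (2019).

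For finite groups with exogenous signals, Harel et al. (2021), Huang et al. (2024), and Brandl (2025) bound the long-run rate of learning independently of group size. Rospuskova (2026) shows that observing others strictly raises this rate. In the bandit literature, Bubeck et al. (2013) and Degenne et al. (2018) use side information to remove the logarithmic growth of regret in Lai and Robbins (1985), but their bounds grow at least like $1/\Delta$. Bolton and Harris (1999) and Keller and Rady (2020) study free riding when outcomes are public. We know of no earlier result in which equilibrium observation of actions frees regret from both the horizon and the gap.

Section 2 explains the mechanism informally. Section 3 sets up the model, and Section 4 analyzes a single player. Section 5 contains the main results, and Section 6 treats polarized and unanimous societies. Sections 7 to 9 discuss scope, establish existence, and conclude. Appendices A to C contain the remaining proofs.

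## 2 Example

This section is heuristic, and no proof relies on it. Suppose players are myopic. Let $F(u)$ be the mass with $|x|\le u$, and let $J_t$ be the variance of the log-likelihood ratio that a player has accumulated by period $t$. One outcome of the risky arm adds about $\sigma^2$ to it, where $\sigma\approx4\Delta$.

While $J_t$ is small, only players within about $\sqrt{J_t}$ of indifference change their action. The chance that they do so differs across states by about $\sqrt{J_t}$. The share on the risky arm therefore differs across states by about $\sqrt{J_t}\,F(\sqrt{J_t})$, and a sampled action contributes the square of this amount. Hence
$$J_{t+1}-J_t\approx\sigma^2+NJ_tF(\sqrt{J_t})^2 .$$

If $F(u)\approx u$, the corresponding differential equation is $J'=\sigma^2+NJ^2$, which explodes at a date of order $1/(\sigma\sqrt N)$. At that date a player's own outcomes still tell him almost nothing. If instead nobody is near indifference, the feedback must be started by optimists with unusually bad luck, and this takes far longer.

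The calculation ignores two things. Players on the safe arm stop receiving outcomes, and patient players may experiment far from indifference. The proofs deal with both.

## 3 The Model

There is a unit mass of anonymous players with discount factor $\delta\in(0,1)$. The state is $\theta\in\{H,L\}$. In each period $t\ge1$, a player chooses the safe action $a_1$ or the risky action $a_2$, which we call a pull. His payoff is the outcome, which is $0$ or $1$. The success probability of $a_1$ is $1/2$. That of $a_2$ is $1/2+\Delta$ in state $H$ and $1/2-\Delta$ in state $L$, where $0<\Delta\le1/4$. One outcome of $a_2$ has log-likelihood ratio $\pm\sigma$, where
$$\sigma=\log\frac{1+2\Delta}{1-2\Delta}\in[4\Delta,5\Delta].$$

After observing his outcome, a player observes the current actions of $N\ge1$ independently sampled players. Let $m_t(\theta)$ be the mass choosing $a_2$. Given $\theta$, each sampled action in period $t$ is $a_2$ with probability $m_t(\theta)$, independently of everything else the player sees.

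**Definition:** *An equilibrium is a sequence $\{m_t\}$ and a measurable profile of behavior strategies that generates $\{m_t\}$, such that almost every player's strategy is optimal given his prior and $\{m_t\}$.*

Let $d_t=m_t(H)-m_t(L)$. The *tipping date* is $T=\inf\{t:d_t\ge1/2\}$. A *mistake* is a choice of the inferior arm, and it costs $\Delta$. The *regret* $R(\theta)$ is $\Delta$ times the population average of the expected number of mistakes in state $\theta$, summed over all periods without discounting.

A player's prior is described by the log-odds $x\in\mathbb R$ of state $H$. He is an *optimist* if $x>0$ and a *pessimist* if $x<0$. Let $\mu$ be the distribution of $x$, let $p=\mu((0,\infty))$, and let $F(u)=\mu([-u,u])$. We assume $\mu(\{0\})=0$ throughout.

**Assumption A1.** $0<p<1$.

**Assumption A2.** *There are $B>1$ and $u_0>0$ such that $F(u)\le B\,\mu((u,Bu])$ for all $u\in(0,u_0]$.*

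Assumption A1 is condition (H) for this bandit. Assumption A2 is a regularity condition near indifference. It holds if $\mu$ has a density near zero lying between two positive multiples of $|x|^{\alpha-1}$, with $\alpha>0$. We then say that $\mu$ has *index* $\alpha$. It also holds if A1 holds and $F(u)=0$ for some $u>0$. We then say that $\mu$ is *polarized*. Any finite collection of optimistic and pessimistic priors is polarized.

The letters $c$ and $C$ denote positive constants that depend only on $\mu$, unless we say otherwise. "For small $\Delta$" means for $\Delta$ below a threshold that may depend on $\mu$, $N$, and any tolerance that has been fixed. Constants and thresholds never depend on $\delta$ or on the equilibrium.

## 4 The Individual Learning Problem

Fix an equilibrium, and write $P_\theta$ and $\mathrm E_\theta$ for probability and expectation in state $\theta$. Outcomes have full support, so by induction the same histories are possible in both states. All log-likelihood ratios are of $H$ against $L$.

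Draw a player's risky outcomes in advance, and let $W_l$ be the log-likelihood ratio of the first $l$ of them. Let $\zeta_t$ be that of his period-$t$ sample, and let $X_t=\sum_{s<t}\zeta_s$. Given the state, $W$ and $X$ are independent and have the same law for all players. If he has pulled $l$ times before period $t$, his log-odds are $x+Z_t$, where $Z_t=W_l+X_t$.

### 1. Characterization

Let $\rho_t=\mathrm E_L[e^{\zeta_t/2}]$ be the Bhattacharyya coefficient of the period-$t$ sample. The usual comparison with total variation gives
$$\rho_t\le(1-d_t^2)^{N/2}\le e^{-Nd_t^2/2}.$$
Define the *effective horizon* $\tau$ and the *experimentation margin* $\kappa$ by
$$\tau=\sup_t\sum_{s\ge t}\prod_{r=t}^{s-1}\delta\rho_r\le\frac1{1-\delta},\qquad \kappa=\sigma\sqrt{2\tau}.$$

**Lemma 1.** *There are cutoffs $y_t^*\in[-\kappa,0]$ such that, on the path of any optimal strategy, a player chooses $a_2$ if $x+Z_t>y_t^*$ and $a_1$ if $x+Z_t<y_t^*$.*

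The proof is in Appendix A. Cutoff behavior with social information appears in Rosenberg et al. (2007), where stopping is irreversible, and Rosenberg et al. (2009) bound the cutoff of an isolated player. Lemma 1 allows reversible choices and any time-varying flow of social information. Its bound remains useful as $\delta\to1$, because informative samples shorten $\tau$.

### 2. Responsiveness

Let $d_t^i$ be the probability that player $i$ chooses $a_2$ in period $t$ in state $H$, minus the same probability in state $L$. Then $d_t=\int d_t^i\,di$.

Say that a player *switches* in period $t$ if he chooses the action that his prior ranks second. For an optimist, put $(P,P')=(P_L,P_H)$ and $b=x$. For a pessimist, put $(P,P')=(P_H,P_L)$ and $b=|x|-\kappa$.

**Lemma 2.** *For every optimizing player and every period $t$:*

*(i) $d_t^i=P(\text{switch})-P'(\text{switch})\ge0$ and $P'(\text{switch})\le e^{-b}P(\text{switch})$.*

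*(ii) If $b>0$, then $d_t^i\ge e^{-b-\kappa}P(D)-P'(D)$ for every event $D$ determined by his history before period $t$ and independent randomization.*

*(iii) In either state, he makes a mistake with probability at most $\exp\{(|x|+\kappa-\sum_{s<t}d_s^2)/2\}$.*

**Proof:** Let $Y=\pm Z_t$ be the log-likelihood ratio of $P'$ against $P$. By Lemma 1, he switches when $Y$ falls below a threshold in $[-b-\kappa,-b]$, possibly randomizing at the threshold. This gives the second claim in (i). Also, $d_t^i=\mathrm E_P[(1-e^Y)\mathbf 1_{\text{switch}}]$, which is nonnegative because $1-e^Y$ is decreasing in $Y$ and has mean zero. If $b>0$, the integrand is at least $(e^{-b-\kappa}-e^Y)^+$, which gives (ii).

For (iii), conditioning period by period gives $\mathrm E_H[e^{-Z_t/2}]=\mathrm E_L[e^{Z_t/2}]\le\prod_{s<t}\rho_s$. A mistake requires $Z_t\ge-x-\kappa$ in state $L$ and $Z_t\le-x$ in state $H$. Now apply Markov's inequality. □

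Part (ii) lets us bound $d_t$ from below using any convenient part of a player's information. A bound obtained in this way also holds in all later periods.

## 5 The Tipping Date

Let
$$\psi(j)=\max_{u\ge0}F(u)e^{-u^2/j}.$$
This measures the mass of players whom evidence of variance $j$ can carry to indifference. The function $\psi$ is positive, continuous, and nondecreasing, and it vanishes as $j\to0$. Let $t^*$ be the unique solution of
$$\psi(\sigma^2t^*)=\frac1{\sqrt{Nt^*}},\tag{1}$$
and let $j^*=\sigma^2t^*$. As $\Delta\to0$, we have $j^*\to0$ and $t^*\to\infty$.

**Theorem 1.** *Assume A1 and A2.*

*(a) For small $\Delta$, every equilibrium at every discount factor satisfies $ct^*\le T\le Ct^*$.*

*(b) For each $\eta>0$ there is an integer $w$, depending only on $\eta$ and $\mu$, such that the following holds for small $\Delta$. In both states, $|m_t(\theta)-p|\le\eta$ for all $t\le T-w$, and the mass of players making a mistake is at most $\eta$ for all $t\ge T+w$.*

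If $\mu$ has index $\alpha$, then $\psi(j)$ is of order $j^{\alpha/2}$. So $T$ is of order $(N\Delta^{2\alpha})^{-1/(1+\alpha)}$.

We begin with the upper bound. Given an integer $k_1$ and $d_*\in(0,1]$, consider the following property of an equilibrium.

(I) For every integer $k\ge k_1$, if $\tau\le100k$, then $d_t\ge d_*$ for all $t>5k$.

Property (I) says that if the horizon is long, then samples become informative within a small fraction of it. But informative samples end the horizon, so it cannot have been long.

**Lemma 3.** *Let $D_*=(1-e^{-d_*^2/2})^{-1}$. If (I) holds with $k_1\ge D_*+2$, then $\tau\le100k_1$ and $d_t\ge d_*$ for all $t>5k_1$.*

**Proof:** Since $\tau<\infty$, there is a least integer $k\ge k_1$ with $\tau\le100k$. By (I), $\rho_t\le e^{-d_*^2/2}$ for $t>5k$, so $\tau\le5k+D_*$. If $k>k_1$, then $100(k-1)<5k+D_*$, which is impossible. □

**Lemma 4.** *(a) Let $p>0$ and $\varepsilon>0$. There are $k_0$ and $d_*>0$, depending only on $\mu$ and $\varepsilon$, such that every equilibrium satisfies (I) with $k_1=\max\{k_0,\lceil\varepsilon/\sigma^2\rceil\}$.*

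*(b) Under A1 and A2 there are $\Lambda$ and $d_*>0$, depending only on $\mu$, such that for small $\Delta$ every equilibrium satisfies (I) with $k_1=\lceil\Lambda t^*\rceil$.*

We prove Lemma 4 in Appendix B. Together, Lemmas 3 and 4(b) show that for small $\Delta$,
$$\kappa^2\le Cj^*\qquad\text{and}\qquad d_t\ge d_*\ \text{ for all }t>Ct^*.\tag{2}$$
In particular, $\kappa\to0$. The next lemma shows that aggregate behavior, once informative, stays informative.

**Lemma 5.** *For each $\varepsilon\in(0,1)$ there is $\varepsilon'>0$, depending only on $\varepsilon$ and $\mu$, such that if $\kappa\le\varepsilon'$ and $d_t\ge\varepsilon$, then $d_s\ge\varepsilon'$ for all $s>t$.*

**Proof:** Choose $u>0$ so that $u\le|x|\le1/u$ for a mass of at least $1-\varepsilon/4$. A mass of at least $\varepsilon/4$ of these players have $d_t^i\ge\varepsilon/2$. Take one of them, and suppose $\kappa\le\min\{u,\varepsilon\}/2$.

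Let $D$ be the event that he switches in period $t$ and that the first action he samples in that period is the one he switched to. This sampled action has probability at least $\varepsilon$ under $P$, and at most $1-\varepsilon$ times as much under $P'$. So $P(D)\ge\varepsilon^2/2$ and $P'(D)\le(1-\varepsilon)e^{-b}P(D)$. By Lemma 2(ii), $d_s^i\ge e^{-1/u}\varepsilon^3/4$ for all $s>t$. □

**Proof of Theorem 1:** The bound $T\le Ct^*$ follows from (2), Lemma 2(iii), and dominated convergence in $x$.

For the lower bound, let $q=\min\{p,1-p\}/2$ and $V=j^*/100$. We show by induction that
$$m_t(H),\,m_t(L)\in[q,1-q]\qquad\text{and}\qquad d_t\le C_2\sigma/\sqrt N\tag{3}$$
for all $t\le q^2t^*/(100C_2^2)$, where the constant $C_2\ge1$ is fixed below.

Suppose (3) holds before period $t$. An action sampled in period $s<t$ has a log-likelihood ratio of size at most $d_s/q$. The squares of these bounds sum to at most $V$, and also $\sigma^2t\le V$. By Hoeffding's lemma, a log-likelihood ratio of size at most $\beta$ has mean in $[-\beta^2/2,0]$ in state $L$. Put $U=|X_t|+\max_{l<t}|W_l|$. Hoeffding's maximal inequality gives
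$$P_L(U>V+2u)\le4e^{-50u^2/j^*}\quad\text{for all }u>0.\tag{4}$$

A player switches only if $|x|\le\kappa+U$. By the definition of $\psi$ and by (2),
$$F(\kappa+U)\le\psi(j^*)e^{(\kappa+U)^2/j^*}\le C\psi(j^*)e^{2U^2/j^*}.$$
Since $|e^{Z_t}-1|\le Ue^U$, integrating over players and using (4) yields
$$d_t\le\mathrm E_L[Ue^UF(\kappa+U)]\le C_2\sqrt{j^*}\,\psi(j^*)=C_2\sigma/\sqrt N.$$
Here $C_2$ is determined by (2) and (4) alone, so its choice is not circular. In the same way, $|m_t(L)-p|\le\mathrm E_L[F(\kappa+U)]\le C\psi(j^*)$, which tends to zero. This proves (3) for small $\Delta$, and with it part (a).

For (b), we may take $\eta<1$. Choose $u>0$ with $F(u)\le\eta/2$, and let $\varepsilon=(1-e^{-u/2})\eta/2$. For small $\Delta$, we have $\kappa\le u/2$. If $d_t<\varepsilon$, Lemma 2(i) shows that a mass of at most $\eta$ switches in either state, so $|m_t(\theta)-p|\le\eta$. If $d_t\ge\varepsilon$, Lemmas 5 and 2(iii) give a number $w=w(\eta,\mu)$ such that the mass of mistakes is at most $\min\{\eta,1/4\}$ from period $t+w-1$ on. In that case $T<t+w$. So $d_t<\varepsilon$ whenever $t\le T-w$, which proves the first claim. Taking $t=T$ proves the second. □

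We can now say what it costs society to learn.

**Theorem 2.** *Assume A1, A2, and $\int|x|\,d\mu<\infty$. For small $\Delta$, every equilibrium satisfies*
$$c\Delta t^*\le R(\theta)\le C\Delta t^*$$
*in both states. If $\mu$ has index $\alpha$, then for each $N$ the supremum of $R(\theta)$ over all $\Delta\in(0,1/4]$, all $\delta\in(0,1)$, and all equilibria is finite if, and only if, $\alpha\le1$.*

**Proof:** Apply Theorem 1(b) with $\eta=q$. A mass of at least $q$ errs in each of the first $T-w$ periods, which gives the lower bound. By (2) and Lemma 2(iii), a player with prior $x$ makes at most $Ct^*+C(1+|x|)$ mistakes in expectation, which gives the upper bound.

With index $\alpha$, the product $\Delta t^*$ is of order $(\Delta^{1-\alpha}/N)^{1/(1+\alpha)}$. This is bounded as $\Delta\to0$ exactly when $\alpha\le1$. For $\Delta$ bounded away from zero, Lemmas 3 and 4(a) bound $k_1$ and $\kappa$ uniformly in $\delta$, and Lemma 2(iii) then bounds the regret. □

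With a positive density at indifference, small-gap regret is thus of order $1/\sqrt N$. When $\alpha<1$, it vanishes as the arms become harder to distinguish.

## 6 Polarization and Unanimity

When the middle of the distribution is empty, we can identify the constant in Theorem 1. Let $x_+$ be the smallest positive point in the support of $\mu$.

**Theorem 3.** *Suppose $\mu$ is polarized. For each $N$, as $\Delta\to0$,*
$$T=(1+o(1))\,\frac{x_+^2}{2\sigma^2\log(1/\sigma)},$$
*uniformly over discount factors and equilibria.*

To first order, only the mildest optimists matter. Their mass, the beliefs of the pessimists, and the sample size all drop out.

**Theorem 4.** *Suppose all players have the same prior $x>0$. For small $\Delta$, every equilibrium satisfies $x/\sigma\le T\le C/\sigma$, and the mass of mistakes converges to zero in both states.*

Both proofs are in Appendix C. The difference between the two results comes from what a safe choice means. In a unanimous society it shows that someone has met evidence strong enough to overturn the common prior, so even a very rare safe choice is contagious. Once there are pessimists, almost every safe choice comes from a player who never tried the risky arm, and the informative ones are hidden among them.

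## 7 Discussion

Choices can be much more informative than outcomes. Consider someone who sees $N+1$ risky outcomes per period and draws no inference from choices. By Pinsker's inequality, he needs at least $1/((N+1)\sigma^2)$ periods before his choice probabilities can differ across states by one half. Every society above is faster by an unbounded factor, because a sampled player has himself sampled others.

Patience does not affect the order of any of these dates. For a fixed gap, an isolated pessimist tries the risky arm if he is patient enough. In society, (2) shows that all cutoffs approach the myopic one as $\Delta\to0$, uniformly in $\delta$. Pessimists wait to be persuaded.

Camargo notes that a larger sample both informs players and discourages experimentation. With index $\alpha$, the net effect is a factor of order $N^{-1/(1+\alpha)}$ in the tipping date. In a polarized society there is no first-order effect. In both statements $N$ is fixed before $\Delta$ becomes small.

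Our analysis has limits. Lemma 1 uses the fact that beliefs are one-dimensional, and we prove nothing about several unknown arms or more than two types. The continuum also matters. By the same Pinsker bound, $n$ players need at least $1/(n\sigma^2)$ periods even if they pool all their outcomes.

## 8 Existence

Camargo's existence theorem requires countably many priors, so we give an argument that covers densities. Mas-Colell (1984, Theorem 1) shows that an anonymous game has an equilibrium distribution if the action space is compact metric and each payoff is jointly continuous in the player's action and the distribution of actions.

Take the actions to be pure strategies, which form a countable product of finite sets. A distribution over pure strategies determines $\{m_t\}$ recursively, and each $m_t(\theta)$ is a polynomial in finitely many cylinder probabilities. Discounting then makes payoffs jointly continuous, so an equilibrium distribution exists. Condition it on the prior, and use Kuhn's theorem to replace each mixed strategy by an equivalent behavior strategy. The result is an equilibrium for any $\mu$, $N$, $\Delta$, and $\delta$.

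## 9 Conclusion

Heterogeneous priors guarantee that society finds the best arm, but the time and the cost depend on the players near indifference. When they have a positive density, society needs about the square root of the time an individual needs, and its lifetime regret is bounded regardless of the gap. When they are missing from a divided society, the gain over isolation is only logarithmic.

## Appendix A: Proof of Lemma 1

For a continuation strategy starting in period $t$, let $M_\theta$ be the expected discounted number of mistakes in state $\theta$. A player with log-odds $y$ minimizes $e^yM_H+M_L$. Let $\phi_t(y)$ be the minimum. It is nonnegative, nondecreasing, and concave as a function of $e^y$, and hence continuous.

One feasible strategy ignores future outcomes and responds myopically to the samples. Therefore
$$\phi_t(y)\le\sum_{s\ge t}\delta^{s-t}\,\mathrm E_L\big[\min\{1,e^{y+X_s-X_t}\}\big]\le\tau e^{y/2}.\tag{A.1}$$

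Define $\mathcal P_tf(y)=\mathrm E_L[f(y+\zeta_t)]$ and $\mathcal Qf(y)=\mathrm E_L[f(y+W_1)]$. These operators commute, preserve monotonicity, and fix the functions $1$ and $e^y$. With $\chi_t=\delta\mathcal P_t\phi_{t+1}$, the Bellman equation is
$$\phi_t=\min\{e^y+\chi_t,\ 1+\mathcal Q\chi_t\},$$
where the two entries correspond to $a_1$ and $a_2$. The advantage of $a_2$ is thus
$$A_t=e^y-1+(1-\mathcal Q)\chi_t .$$
On path, an optimal strategy chooses $a_2$ where $A_t>0$ and $a_1$ where $A_t<0$.

*Monotonicity.* We have $\phi_t=e^y+\chi_t-A_t^+$. Applying $1-\mathcal Q$ gives
$$(1-\mathcal Q)\phi_t=\mathcal QA_t^++\min\{A_t,0\}-(e^y-1).$$
It follows that
$$A_t=(1-\delta)(e^y-1)+\delta\mathcal P_t\big(\mathcal QA_{t+1}^++\min\{A_{t+1},0\}\big).\tag{A.2}$$
In the problem truncated after period $n$, we have $A_n=e^y-1$, and (A.2) holds for $t<n$. By backward induction, $A_t-(1-\delta)(e^y-1)$ is nondecreasing. The truncated values converge pointwise as $n\to\infty$, so the same is true without truncation. Hence $A_t$ is strictly increasing.

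Jensen's inequality gives $(1-\mathcal Q)\chi_t\ge0$, so $A_t(0)\ge0$. By (A.1), $0\le\chi_t(y)\le\tau e^{y/2}$, so $A_t(y)\to-1$ as $y\to-\infty$. Thus $A_t$ has a unique zero $y_t^*=-g\le0$.

*Location.* Since $\chi_t$ is nondecreasing and $-\mathrm E_L[W_1]=2\Delta\sigma\le\sigma^2/2$, for every $y_0$ we have
$$\int_{-\infty}^{y_0}(1-\mathcal Q)\chi_t\,dy=-\mathrm E_L\Big[\int_{y_0}^{y_0+W_1}\chi_t\,dy\Big]\le\frac{\sigma^2}2\chi_t(y_0)\le\frac{\sigma^2\tau}2e^{y_0/2}.$$
Take $y_0=-g/2$. On $[-g,-g/2]$ we have $A_t\ge0$, so the integrand on the left is at least $1-e^{-g/2}$ there. Consequently
$$\sigma^2\tau\ge g\,(e^{g/4}-e^{-g/4})\ge g^2/2,$$
which means that $g\le\kappa$. □

## Appendix B: Proof of Lemma 4

Let $S_n$ be a simple symmetric random walk. We use a standard consequence of Stirling's formula: there are absolute constants $c_0>0$ and $C_0\ge1$ such that
$$\Pr(S_n\ge s)\ge c_0e^{-C_0s^2/n}\quad\text{for }0\le s\le n.\tag{B.1}$$
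In state $L$, the log-likelihood ratio of $n$ independent symmetric binary signals with values $\pm\beta$ is stochastically smaller than $\beta S_n$.

Fix $v_0>0$ with $\mu([v_0/2,v_0])>0$. Throughout, $k$ is an integer with $\tau\le100k$, so that $\kappa^2\le200\sigma^2k$.

### 1. Starting the feedback

**Lemma 6.** *Let $0<v'\le v$ and $z=v+\kappa$. In at least $k/2$ of the first $4k$ periods,*
$$d_t\ge\tfrac18(1-e^{-v'})\,\mu([v',v])\,P_L(W_k<-5z).$$

**Proof:** We may assume that the right side is positive. Consider the players with $x\in[v',v]$, and let $D_0$ be the event that $X_t\le4z$ for all $t\le2k$.

Suppose first that $P_L(D_0)\ge1/2$, and let $D=D_0\cap\{W_k<-5z\}$. On $D$, during the first $2k$ periods, a player who has pulled $k$ times has log-odds below $v-5z+4z=-\kappa$. He therefore chooses $a_1$ in at least $k$ of these periods. Let $q_t$ be the average over these players of the probability, under $P_L(\cdot\mid D)$, of choosing $a_1$ in period $t$. Then $\sum_{t\le2k}q_t\ge k$, so $q_t\ge1/4$ in at least $k/2$ periods. Lemma 2(i) gives $d_t\ge(1-e^{-v'})\mu([v',v])P_L(D)q_t$, as required.

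Suppose now that $P_L(D_0)<1/2$. Splitting the complement $D_0^c$ according to the first passage above $4z$ gives $P_H(D_0^c)\ge e^{4z}P_L(D_0^c)$. For every $t>2k$, Lemma 2(ii) yields
$$d_t^i\ge e^{-z}P_L(D_0)-P_H(D_0)\ge P_H(D_0^c)-P_L(D_0^c)-z\ge z\ge1-e^{-v'}.\qquad\square$$

**Proof of Lemma 4(a):** Take $v=v_0$ and $v'=v_0/2$. If $\sigma^2k\ge\varepsilon$, then $z\le(v_0/\sqrt\varepsilon+15)\sigma\sqrt k$. For $k$ large, $6z\le k\sigma$, and (B.1) bounds $P_L(W_k<-5z)$ away from zero. By Lemma 6, $\sum_{s\le4k}d_s^2\ge ck$, where $c$ now also depends on $\varepsilon$.

Since $\kappa\le20\sqrt k$, Lemma 2(iii) shows that for $k$ large, players with $x\in[v_0/2,v_0]$ err with probability at most $1/4$ in each state and each period after $4k$. Hence $d_t\ge\mu([v_0/2,v_0])/2$ for $t>4k$. □

### 2. Consequences of A2

**Lemma 7.** *There are $K>1$ and $j_0>0$ such that for every $j\in(0,j_0]$:*

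*(i) $\psi(Kj)\ge2\psi(j)$;*

*(ii) some $v\in[\sqrt j,K]$ satisfies $\mu([v/K,v])\ge K^{-1}\psi(j)\,e^{v^2/(Kj)}$.*

**Proof:** Choose $n$ with $(1+1/B)^n\ge2e$. Let $u_1=u_0/B^n$ and $j_0=\min\{u_1^2/2,v_0^2\}$. Let $u$ attain the maximum that defines $\psi(j)$.

Suppose $u\le u_1$, and put $u'=\max\{u,\sqrt j\}\le u_1$. Then $F(u')e^{-u'^2/j}\ge\psi(j)/e$. By A2, $F(Bs)\ge(1+1/B)F(s)$ for $s\le u_0$. So $F(B^nu')\ge2eF(u')$, which gives $\psi(B^{2n}j)\ge2\psi(j)$. With $v=Bu'$, A2 also gives $\mu([v/B,v])\ge(eB)^{-1}\psi(j)e^{v^2/(B^2j)}$.

Suppose instead that $u>u_1$. Then $\psi(2j)\ge e^{u_1^2/(2j)}\psi(j)\ge2\psi(j)$. Moreover, $\psi(j)\le e^{-u_1^2/j}$, so $v=v_0$ satisfies (ii) for $K$ large. Both claims weaken as $K$ grows, so one $K$ serves in all cases. □

### 3. Proof of Lemma 4(b)

Write $\Psi(j)=\sqrt j\,\psi(j)$. Let $M=72C_0K$, and let $k\ge\Lambda t^*$, where $\Lambda\ge M$ is fixed below. Put $j_1=\sigma^2k/M\ge j^*$. If $j_1>j_0$, part (a) applies for small $\Delta$, because $t^*\to\infty$. So assume $j_1\le j_0$.

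For $j\in[j_1,j_0]$, take $v$ from Lemma 7(ii) and put $z=v+\kappa$. Since $\mu$ has mass one, $v^2\le Kj\log(K/\psi(j))\le K^2j/\psi(j)$. Also, $\kappa^2\le200Mj$. Hence
$$\sqrt j\le z\le C,\qquad z^2\le2v^2+400Mj,\qquad z\le C_1\sqrt{j/\psi(j)},\tag{B.2}$$
where $C_1=K+\sqrt{200M}$. By (B.1) and the choice of $M$, whenever $n\beta^2\ge Mj$ and $n\beta\ge6z$,
$$\mu([v/K,v])\Pr(\beta S_n\ge6z)\ge c\,\mu([v/K,v])\,e^{-v^2/(Kj)}\ge c\,\psi(j).\tag{B.3}$$

The next two claims hold for a sufficiently small constant $c_1\in(0,1]$.

*Claim 1. At least $k/2$ of the first $4k$ periods have $d_t\ge c_1\Psi(j_1)$.*

Apply Lemma 6 with $j=j_1$ and $v'=v/K$, and apply (B.3) with $(n,\beta)=(k,\sigma)$. Note that $1-e^{-v/K}\ge\sqrt{j_1}/(2K)$. The condition $k\sigma\ge6z$ holds for small $\Delta$ by (B.2), because $k\sigma=\sqrt{kMj_1}$ and $k\psi(j_1)\ge\sqrt{t^*/N}\to\infty$.

*Claim 2. Let $j\in[j_1,j_0]$. Suppose that $n$ of the actions sampled before period $t$ come from periods with $d_s\ge\beta$, where $\beta\le c_1\Psi(j)$ and $n\beta^2\ge Mj$. Then $d_t\ge c_1\Psi(j)$.*

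We garble each of these actions. Let $\iota$ be the indicator that the action is $a_2$, let $\bar m=(m_s(H)+m_s(L))/2$, and let $\lambda=\tanh(\beta/2)/d_s\le1/2$. Report "plus" with probability $1/2+\lambda(\iota-\bar m)$. The reports are independent symmetric signals with log-likelihood ratios $\pm\beta$.

Let $D$ be the event that these ratios sum to at most $-6z$. Then $P_L(D)\ge\Pr(\beta S_n\ge6z)$ and $P_H(D)\le e^{-6z}P_L(D)$. For players with $x\in[v/K,v]$, Lemma 2(ii) and (B.2) give
$$d_t^i\ge(e^{-z}-e^{-6z})P_L(D)\ge c\sqrt j\,\Pr(\beta S_n\ge6z).$$
If $c_1\le M/(6C_1)$, then $n\beta\ge Mj/\beta\ge M\sqrt j/(c_1\psi(j))\ge6z$. So (B.3) gives $d_t\ge c\Psi(j)$, with $c$ independent of $c_1$. Taking $c_1\le c$ proves the claim.

Now set $\Lambda=2MK/c_1^2$. Claim 1 supplies $n\ge Nk/2$ sampled actions with $\beta=c_1\Psi(j_1)$. By (1),
$$n\beta^2\ge c_1^2\,(k/t^*)\,j_1/2\ge Mj_1.$$
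Claim 2 then shows that $d_t\ge c_1\Psi(j_1)$ for all $t>4k$.

Let $j_{l+1}=Kj_l$ for $l\ge1$. Suppose that $d_t\ge c_1\Psi(j_l)$ from some period on, and that $j_{l+1}\le j_0$. By Claim 2, $d_t\ge c_1\Psi(j_{l+1})$ holds permanently after a further
$$\Big\lceil\frac{MK}{Nc_1^2\psi(j_l)^2}\Big\rceil\le1+4^{1-l}\,\frac{\Lambda t^*}2$$
periods, where the inequality uses Lemma 7(i) and (1). Since $\psi\le1$, there are at most $\log_4(Nt^*)$ such steps. Their total length is at most $\log_4(Nt^*)+2\Lambda t^*/3$, which is at most $k$ for small $\Delta$. At the end $j_l>j_0/K$, so $d_t\ge c_1\Psi(j_0/K)$ for all $t>5k$. □

## Appendix C: Proofs of Theorems 3 and 4

**Proof of Theorem 3:** Let $t_0=x_+^2/(2\sigma^2\log(1/\sigma))$ and fix $\varepsilon\in(0,1)$. Constants in this proof may depend on $\varepsilon$. Choose $\eta>0$ with $F(2\eta)=0$, and $\gamma>0$, both so small that
$$\frac{(1+3\eta/x_+)^2}{1+\varepsilon}<1-\gamma,\qquad\frac{(1-2\eta/x_+)^2}{1-\varepsilon}>1+\gamma.$$
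By (2), $\kappa<\eta$ for small $\Delta$.

*Upper bound.* Let $k=\lceil(1+\varepsilon)t_0\rceil$ and $r=\lceil\varepsilon t_0\rceil$. Let $D$ be the event that $\sup_tX_t\le\eta$ and $W_k<-x_+-3\eta$. Since $e^{X_t}$ is a mean-one martingale in state $L$, the first requirement has probability at least $1-e^{-\eta}$. For the second, we use the estimate $\log\Pr(S_k>s\sqrt k)\sim-s^2/2$, valid when $s\to\infty$ and $s=o(k^{1/6})$ (Feller, 1968, Chapter VII). Together these give $P_L(D)\ge\sigma^{1-\gamma}$ for small $\Delta$.

The players with $x\in[x_+,x_++\eta]$ have positive mass, and on $D$ they pull at most $k$ times. By Lemma 2(i), $\sum_{t\le k+r}d_t\ge cr\sigma^{1-\gamma}$. The Cauchy–Schwarz inequality then gives
$$\sum_{t\le k+r}d_t^2\ge ct_0\sigma^{2-2\gamma}\to\infty.$$
By Lemma 2(iii), $T\le k+r+1$ for small $\Delta$.

*Lower bound.* We show by induction that, for $t\le(1-\varepsilon)t_0$, a mass of at most $2\sigma^{1+\gamma}$ switches in either state. Suppose this holds before period $t$. Then $m_s(\theta)\in[q,1-q]$ and $d_s\le4\sigma^{1+\gamma}$ for $s<t$. The squared bounds on the log-likelihood ratios of the sampled actions sum to at most $16Nt_0\sigma^{2+2\gamma}/q^2\le\sigma^\gamma$. By Hoeffding's maximal inequality, for small $\Delta$,
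$$P_\theta\big(\max_{s\le t}|X_s|>\eta\big)\le2\exp\{-\eta^2/(8\sigma^\gamma)\}\le\sigma^{1+\gamma}.$$

Outside this event, no pessimist pulls up to period $t$, and an optimist switches only if $\min_{l<t}W_l\le-x_++\eta$. The drift of $W$ over these steps is at most $\sigma^2t_0/2\le\eta$ in size. So the last event has probability at most
$$\exp\{-(x_+-2\eta)^2/(2\sigma^2t)\}\le\sigma^{1+\gamma}.$$
This completes the induction, and $T>(1-\varepsilon)t_0$ follows. □

**Proof of Theorem 4:** Samples are uninformative until someone switches, and a first switch requires at least $x/\sigma$ outcomes. So $T\ge x/\sigma$.

For the rest, Lemmas 2(iii) and 3 show that it suffices to prove (I) with $k_1=\lceil\Lambda/\sigma\rceil$, for a large constant $\Lambda$. Let $k\ge k_1$, $\tau\le100k$, and $h=\sigma\sqrt k$. By Lemma 4(a), we may assume $h\le\min\{x,1\}/30$. Then $\kappa\le15h\le x/2$.

Call a sampled action a *draw*, and give a draw in period $s$ the *weight* $e_s=1-m_s(L)$. By Lemma 2(i), the draw is safe with probability $e_s$ in state $L$ and at most $e^{-x}e_s$ in state $H$. So a safe draw has log-likelihood ratio at most $-x$. If $e_s\le1/2$, a risky draw has log-likelihood ratio in $[0,2e_s]$.

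*Step 1. If the draws before period $t$ contain two disjoint sets, each of weight at least $\gamma\le x/8$, then $d_t\ge c\gamma^2$.*

In each set, mark every safe draw independently with probability $\gamma$ divided by the weight of the set. Let $D$ be the event that both sets contain a mark. Then $P_L(D)\ge(1-e^{-\gamma})^2\ge\gamma^2e^{-2\gamma}$ and $P_H(D)\le\gamma^2e^{-2x}$. Lemma 2(ii) gives $d_t\ge\gamma^2(e^{-7x/4}-e^{-2x})$.

*Step 2. The draws of the first $2k$ periods have total weight above $h$.*

Let $G$ be the event that $W_l>-30h$ for $l\le k$ and $W_l<-17h$ for $k\le l\le4k$. The drift of $W/h$ over $4k$ steps is at most $2h<1$ in size. By the invariance principle, $P_L(G)\ge c$ for small $\Delta$.

Suppose the claim fails. Then for $t\le2k$ we have $X_t\le2h$, and $X_t\le2h-x$ after any safe draw. Let $r=\lceil(x+1)/\sigma\rceil$, and take $\Lambda$ large enough that $k\ge r+1$. A player whose first $r$ risky outcomes are failures pulls at most $r$ times by period $2k$. Hence $\sum_{s=k+1}^{k+r+1}e_s\ge2^{-r}$.

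On $G$, a player with no safe draw in the first $k$ periods pulls in all of them. If he then has a safe draw before period $t\le2k$, his log-odds in period $t$ are below $-15h$, and he chooses $a_1$. By independence,
$$e_t\ge\tfrac14P_L(G)\sum_{k<s<t}e_s\qquad\text{for }k<t\le2k.$$
Therefore $\sum_{k<s\le2k}e_s\ge2^{-r}(1+c)^{k-r-1}$. This exceeds one when $\Lambda$ is large, a contradiction.

*Step 3. The draws of the first $4k$ periods contain two disjoint sets, each of weight at least $h/4$.*

Suppose not. If every draw in the first $2k$ periods had weight below $h/4$, Step 2 would let us build two such sets greedily. So one of these draws has weight at least $h/4$, and all other draws in the first $4k$ periods have total weight below $h/4$.

If that draw is safe, then $X_t\le2h-x$ for $2k<t\le4k$. If $G$ also occurs, the player pulls in these periods only while he has made fewer than $k$ pulls. He thus chooses $a_1$ in at least $k$ of them. So $\sum_{2k<t\le4k}e_t\ge kP_L(G)h/4>h/4$ for small $\Delta$, a contradiction.

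By Steps 1 and 3, $e_t\ge d_t\ge ch^2$ for all $t>4k$. The draws in periods $4k+1$ to $5k$ can therefore be split into two sets, each of weight at least $ch^2k=c\sigma^2k^2\ge c\Lambda^2$. For $\Lambda$ large, Step 1 applies with $\gamma=x/8$ and bounds $d_t$ below by a positive constant for all $t>5k$. This is (I). □
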